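\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\la}{\lambda}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gin}{\Gamma_{\mathrm{in}}}
\newcommand{\Gout}{\Gamma_{\mathrm{out}}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Sp}{Sp}
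\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SN}{SN}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\sgn}{sgn}

\title[Tracy--Widom fluctuations over split classical groups]{Tracy--Widom Fluctuations of Products Over Split Classical Groups and the Satake Isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G$ be one of the split groups $\GL_n$, $\Sp_{2n}$, $\SO_{2n+1}$, $\SO_{2n}$ over a fixed non-archimedean local field. We multiply $k$ independent elements of the Borel subgroup, drawn from an explicit one-parameter family of laws. For $\GL_n$ the family contains the triangular matrices with independent Haar distributed integral entries. We prove that the largest singular number of the product has GUE Tracy--Widom fluctuations as $n,k\to\infty$ at any relative rate. Under a Lindeberg-type condition, the result extends to a class of non-identically distributed factors specified by their Satake transforms. The proof rests on an exact formula for Hall--Littlewood measures of types $B$, $C$ and $D$, whose integrand is the product of a determinant and a Pfaffian.
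\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Asymptotic results}\label{subsec:asymptotic}

Under irreducibility and moment assumptions, the logarithmic norm of a long product of random matrices of fixed size has Gaussian fluctuations \cite{BQ}. Over a non-archimedean field, Van Peski \cite{VP1} proved such a theorem for all the singular numbers by means of Hall--Littlewood polynomials. Shen \cite{Shen} extended it to split reductive groups, for laws that are bi-invariant under the maximal compact subgroup. The mechanism in \cite{Shen} is that the singular numbers stay close to the corners, and the corners form a sum of independent vectors drifting into the Weyl chamber. That paper ends by asking what happens without bi-invariance.

We study laws which are not bi-invariant, but to which the Satake isomorphism still applies. Their corners have no drift into the interior of the chamber, and the singular numbers no longer follow them. When the rank grows, we find the fluctuations of the Kardar--Parisi--Zhang class, for each of the four classical root systems. The following notation is used throughout.

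\begin{enumerate}
\item (Split reductive group) $F$ is a fixed non-archimedean local field with ring of integers $\oo$, uniformizer $\varpi$ and residue field of order $q$, and $t=q^{-1}$. The group $G$ is split, connected and reductive, $B=TN$ is a Borel subgroup, and $K=G(\oo)$. We write $X\supset X_+$ for the cocharacters and the dominant cocharacters, $W$ for the Weyl group and $\rho$ for the Weyl vector. As in \cite{Shen}, the \emph{singular numbers} $\SN(g)\in X_+$ and the \emph{corners} $\Cor(g)\in X$ are defined by
$$g\in K\varpi^{\SN(g)}K,\qquad g\in N\varpi^{\Cor(g)}K.$$

\item (Classical group) We call $G$ \emph{classical} if it is $\GL_n$, $\Sp_{2n}$, $\SO_{2n+1}$ or $\SO_{2n}$ with $n\ge2$, acting on its standard representation $F^d$ with $B$ upper triangular. Then $X=\Z^n$, and the corners of $b\in B$ are the valuations of its first $n$ diagonal entries. We put
$$\chi=0\ \text{ for }\GL_n,\qquad \chi=1\ \text{ otherwise},\qquad n'=(1+\chi)n.$$

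\item (Random setting) Let $db$ be the left Haar measure on $B$ giving $B\cap K$ mass one. For a bi-$K$-invariant function $f\ge0$ and $x\in\Hom(X,\R_{>0})$, set
\begin{equation}\label{eq:mu}
\hat f(x)=\int_Bf(b)\,q^{-\langle\Cor(b),\rho\rangle}x^{\Cor(b)}\,db,\qquad
\mu_{f,x}(db)=\frac{f(b)\,q^{-\langle\Cor(b),\rho\rangle}x^{\Cor(b)}}{\hat f(x)}\,db.
\end{equation}
The function $\hat f$ is the Satake transform of $f$. Whenever we write $\mu_{f,x}$, we assume $0<\hat f(x)<\infty$.
\end{enumerate}

The choice $x^\nu=q^{\langle\nu,\rho\rangle}$ gives the same random walk on $G/K$ as the bi-invariant law with density proportional to $f$. We take $x=1$ instead, so that the law of the corners is $W$-invariant.

\begin{example}\label{ex:model}
Let $G$ be classical, and let $\den(g)=[\oo^d:\oo^d\cap g\oo^d]$. For $0<\alpha<1$ put
$$f_\alpha(g)=\den(g)^{-\rho_1+\log_q\alpha},\qquad \mu_\alpha=\mu_{f_\alpha,1},$$
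where for $\GL_n$ we restrict $f_\alpha$ to matrices with entries in $\oo$. By Lemma \ref{lem:falpha}, the $n$ corners are independent under $\mu_\alpha$. Each takes the value $j$ with probability proportional to $\alpha^{|j|}$, where $j\ge0$ for $\GL_n$ and $j\in\Z$ otherwise.

For $\GL_n$, the measure $db$ is proportional to $\prod_i|b_{ii}|^{-(n+1-i)}\prod_{i\le j}db_{ij}$, and $\rho_i=\frac{n+1}2-i$. Hence $\mu_{1/q}$ is the law of an upper triangular matrix whose entries on and above the diagonal are independent and Haar distributed in $\oo$.
\end{example}

Let $F_{\mathrm{GUE}}$ be the Tracy--Widom distribution function \cite{TW1}. We write $\la_1$ for the first, and largest, coordinate of $\SN(A_1\cdots A_k)$.

\begin{thm}\label{thm:iid}
Fix $0<\alpha<1$. Let $G$ be classical, and let $A_1,\ldots,A_k$ be i.i.d.\ with law $\mu_\alpha$. Let $z_0$ be the unique minimum point on $(1,1/\alpha)$ of
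\begin{equation}\label{eq:Diid}
D(z)=n'\Big(\frac1{z-1}-\frac t{z-t}\Big)+k\Big(\frac{\alpha z}{1-\alpha z}-\frac{\chi\alpha}{z-\alpha}\Big),
\end{equation}
and put
\begin{equation}\label{eq:Msigma}
M=D(z_0),\qquad \sigma=\big(\tfrac12z_0^2D''(z_0)\big)^{1/3}.
\end{equation}
Then $\sigma\asymp\max(n,k)^{1/2}\min(n,k)^{-1/6}$. As $n,k\to\infty$, with no relation imposed between them, the following hold.
\begin{enumerate}
\item (Law of large numbers) $\la_1/M\to1$ in probability.
\item (Tracy--Widom limit) For every $\xi\in\R$,
$$\PP\Big(\frac{\la_1-M}{\sigma}\le\xi\Big)\longrightarrow F_{\mathrm{GUE}}(\xi).$$
\end{enumerate}
\end{thm}

For $k\asymp n$ the fluctuations have order $n^{1/3}$, although each corner fluctuates on the scale $n^{1/2}$. The constants $M$ and $\sigma$ are the same for the symplectic group and for both orthogonal groups.

\begin{example}
For the Haar triangular matrices of Example \ref{ex:model}, $\varpi^{\la_1}$ generates the annihilator of the cokernel of $A_1\cdots A_k$. If $k/n\to\kappa\in(0,\infty)$, then in probability
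$$\frac{\la_1}{n}\longrightarrow\min_{1<z<q}\Big(\frac1{z-1}-\frac1{qz-1}+\frac{\kappa z}{q-z}\Big).$$
Back substitution and the ultrametric inequality bound $\la_1$ by the last passage time through the $n\times k$ array of diagonal valuations. Johansson's constant \cite{Joh} for that last passage time is the same minimum without the middle term, and is strictly larger. So cancellations in $F$ matter at leading order, and the theorem is not a perturbation of \cite{Joh}.
\end{example}

Theorem \ref{thm:iid} follows from a statement in which the factors may have different laws. We use the following hypothesis.

\begin{enumerate}
\item[(H)] $G$ is classical, and $A_1,\ldots,A_k$ are independent with laws $\mu_{f_1,1},\ldots,\mu_{f_k,1}$. The product $\hat f_1\cdots\hat f_k$ is a constant multiple of the Laurent series of $\prod_{i=1}^n\phi(x_i)$ on the unit torus, where
$$\phi(z)=\exp\int\Big(\frac z{1-az}+\frac{\chi}{z-a}\Big)\eta(da)$$
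for a finite measure $\eta$ on an interval $[0,\alpha]$ with $0\le\alpha<1$.
\end{enumerate}
In probabilistic terms, the corners of the product are i.i.d.\ compound Poisson variables with completely monotone jump rates. Under (H) we set, with the convention $1/0=\infty$,
\begin{equation}\label{eq:FD}
\cF(z)=\Big(\frac{z-t}{z-1}\Big)^{n'}\frac1{\phi(z)},\qquad D(z)=-\frac{z\cF'(z)}{\cF(z)}\quad(1<z<1/\alpha).
\end{equation}

\begin{thm}\label{thm:general}
Consider a sequence of products satisfying \textup{(H)} with $n\to\infty$, where $k$, $f_j$, $\eta$ and $\alpha$ may vary. Suppose that $D$ has a critical point $z_0\in(1,1/\alpha)$, necessarily unique, and define $M,\sigma$ by \eqref{eq:Msigma}. If $z_0$ stays bounded and
\begin{equation}\label{eq:lindeberg}
\sigma\,(1-\alpha z_0)\longrightarrow\infty,
\end{equation}
then conclusions \textup{(1)} and \textup{(2)} of Theorem \ref{thm:iid} hold.
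\end{thm}

\begin{example}
Take $k=1$, and let $f_1$ be the convolution exponential of $\gamma q^{-\rho_1}\mathbf 1_{K\varpi^{(1,0,\ldots,0)}K}$. This describes a continuous-time walk at time $\gamma$, each step of which has singular numbers $(1,0,\ldots,0)$. By \eqref{eq:satake} below, $\hat f_1$ is a multiple of $\exp\big(\gamma\sum_i(x_i+\chi x_i^{-1})\big)$. So (H) holds with $\eta=\gamma\delta_0$ and $\alpha=0$. If $n\to\infty$ and $\gamma/n$ is bounded away from zero, then $z_0$ is bounded and Theorem \ref{thm:general} applies.
\end{example}

We now compare these results with earlier work. Chhaibi \cite{Chh} obtained random walks on $B$ by tilting spherical walks with minuscule steps, and used them to study Whittaker functions. The construction \eqref{eq:mu} is the same idea. Its archimedean relatives lead to Brownian motion in a Weyl chamber \cite{BJ,BBO}. These works keep the rank fixed. In growing rank, Van Peski \cite{VP2} found local limits for bi-invariant products over $\GL_n$; they are discrete and are built from Poisson walks.

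For Hall--Littlewood measures of type $A$, Tracy--Widom limits were proved for the first column by Dimitrov \cite{Dim1}, and for the first row at $t=-1$ by Tracy and Widom \cite{TW2}. Matsumoto discussed the first row for general $t$ in \cite[Section 5]{Mat1}, and treated the related determinantal $t$-Schur measure in \cite{Mat2}. Symplectic and orthogonal measures at $t=0$ are determinantal and were studied by Betea \cite{Bet}. We know of no earlier Tracy--Widom theorem for non-archimedean symplectic or orthogonal matrices, or for Hall--Littlewood measures of types $B$, $C$, $D$ with $0<t<1$. These cases are the main contribution of this paper.

\subsection{Non-asymptotic results and Satake isomorphism}\label{subsec:nonasymptotic}

Two exact statements lie behind the limit theorems. The first holds for every root system. It identifies the law of the singular numbers in terms of the Hall--Littlewood polynomials $P_\la$ of $G$ with parameter $t$.

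\begin{thm}\label{thm:law}
(Product law) Let $G$ be any split connected reductive group, and let $A_1,\ldots,A_k$ be independent with laws $\mu_{f_1,x},\ldots,\mu_{f_k,x}$. Put $a_\la=q^{\langle\la,\rho\rangle}(f_1*\cdots*f_k)(\varpi^\la)$. Then $\hat f_1\cdots\hat f_k=\sum_{\la\in X_+}a_\la P_\la$, and
$$\PP\big(\SN(A_1\cdots A_k)=\la\big)=\frac{a_\la P_\la(x)}{\hat f_1(x)\cdots\hat f_k(x)}.$$
\end{thm}

At $x^\nu=q^{\langle\nu,\rho\rangle}$ this recovers \cite[Theorem 1.6]{Shen}. The second statement computes the law of the norm of a random vector moved by the product. Put $\cc(z)=\frac{z-t}{z-1}$. For lists $u,w$ of variables we abbreviate
$$\cc(uw)=\prod_{i,j}\cc(u_iw_j),\qquad \cc(u/w)=\prod_{i,j}\cc(u_i/w_j),\qquad \dd w=\prod_i\frac{dw_i}{2\pi\ii}.$$
Let $\cc_0(z)$ be $\cc(z)$, $\cc(z^2)$, $1$ for $\Sp_{2n}$, $\SO_{2n+1}$, $\SO_{2n}$ respectively. For these groups define
\begin{equation}\label{eq:PhiR}
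\Phi(u)=\prod_{i<j}\cc(u_iu_j)\prod_i\cc_0(u_i),\qquad \cR(u,w)=\frac{\cc(uw)}{\cc(uu)}\frac{\Phi(u)}{\Phi(w)}.
\end{equation}
For $\GL_n$ put $\cR=1$.

\begin{thm}\label{thm:formula}
(Norm formula) Assume \textup{(H)}. Let $v$ be Haar distributed in $\oo^d$ and independent of the $A_j$, and let $\|\cdot\|$ be the maximum norm. For every integer $m\ge0$,
\begin{equation}\label{eq:formula}
\PP\big(\|(A_1\cdots A_k)^{-1}v\|\le q^m\big)=\sum_{r=0}^n\frac{(-1)^r}{(r!)^2}\oint\!\!\oint\det\Big[\frac1{w_i-u_j}\Big]_{r\times r}^2\cR(u,w)\prod_{i=1}^r\frac{u_i^m\cF(u_i)}{w_i^m\cF(w_i)}\,\dd u\,\dd w.
\end{equation}
Here each $w_i$ runs over a circle $|w|=R$ with $1<R<1/\alpha$, and each $u_i$ runs over a sufficiently small circle around $1$.
\end{thm}

For $\GL_n$ the right side is a Fredholm determinant. In that case the formula follows quickly from known facts about Macdonald operators, in the manner of Borodin \cite{Bor}. For the other groups we lift it through a symmetrization over signs.

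The lift creates the factor $\cR$, a product of order $r^2$ terms. The obvious bound for it is $e^{Cr^2}$, which is too large for a termwise limit; compare the similar difficulty in \cite{Dim2}. We overcome this by splitting $\det^2\cdot\,\cR$ into a determinant attached to the involution $z\mapsto1/z$ and a Pfaffian attached to $z\mapsto t/z$.

\subsection{Plan of paper}
Section \ref{sec:prelim} collects the results that we quote and computes $\hat f_\alpha$. Section \ref{sec:nonasymptotic} proves Theorems \ref{thm:law} and \ref{thm:formula}. Section \ref{sec:asymptotic} proves Theorems \ref{thm:general} and \ref{thm:iid}, and ends with some questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical groups and random setting}

Let $G$ be classical. In each family $\rho_i=\rho_1-(i-1)$. The dominant cocharacters of $\Sp_{2n}$ and $\SO_{2n+1}$ are the partitions with at most $n$ parts. For $\SO_{2n}$ one adds their images $\la^*=(\la_1,\ldots,\la_{n-1},-\la_n)$, and $\rho_n=0$. For $\GL_n$ we shall only meet partitions.

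The diagonal entries of $\varpi^\la$ are the $\varpi^{\la_i}$ for $\GL_n$. For the other groups they are the $\varpi^{\pm\la_i}$, together with $1$ if $d$ is odd. Since $K\subset\GL_d(\oo)$, we have $\den(g)=q^{\sum_i|\la_i|}$ when $\SN(g)=\la$. For the same reason, if $v$ is Haar distributed in $\oo^d$ and $m\ge0$, then
\begin{equation}\label{eq:Theta}
\PP\big(\|g^{-1}v\|\le q^m\big)=\Theta_m(\la):=t^{\sum_i(|\la_i|-m)_+}.
\end{equation}
This is a smoothed indicator of $\la_1\le m$: for every $j\ge0$,
\begin{equation}\label{eq:sandwich}
\mathbf 1_{\la_1\le m}\le\Theta_m(\la)\le\mathbf 1_{\la_1\le m+j}+t^j.
\end{equation}

\subsection{Hall--Littlewood polynomials and Weyl groups}

For $\la\in X_+$, let $W_\la(t)$ be the Poincar\'e polynomial of its stabilizer. Then
\begin{equation}\label{eq:HL}
P_\la(x)=\frac1{W_\la(t)}\sum_{w\in W}w\Big(x^\la\prod_{\beta>0}\cc(x^{\beta^\vee})\Big),
\end{equation}
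where $\beta$ runs over the positive roots. These polynomials are a basis of the $W$-invariant Laurent polynomials. The values $P_\la(1)$ grow polynomially in $\la$, by the Weyl dimension formula (see \cite[Lemma 4.2]{Shen}). The $P_\la$ are orthogonal on the unit torus \cite[\S10]{Mac00}. As a result, a continuous $W$-invariant function $h$ on the torus is determined by its coefficients
\begin{equation}\label{eq:coef}
[P_\la]h=\oint h(z)\,z^{-\la}\prod_{\beta>0}\cc(z^{\beta^\vee})^{-1}\prod_i\frac{dz_i}{2\pi\ii z_i}.
\end{equation}

For classical $G$, let $\cM_m$ be the linear operator with $\cM_mP_\la=\Theta_m(\la)P_\la$. A superscript $A$ marks the objects belonging to $\GL_n$; thus $\cM^A_m$ acts on symmetric polynomials.

If $\chi=1$, the product in \eqref{eq:HL} equals $\Phi(x)\prod_{i<j}\cc(x_i/x_j)$. For a symmetric polynomial $g$ define
$$\cS g(x)=\sum_{\epsilon\in\{\pm1\}^n}\Phi(x^\epsilon)g(x^\epsilon),\qquad x^\epsilon=(x_1^{\epsilon_1},\ldots,x_n^{\epsilon_n}).$$
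Since $\Phi$ is symmetric, \eqref{eq:HL} shows that $\cS P^A_\la$ is a positive multiple of $P_\la$ for $\Sp_{2n}$ and $\SO_{2n+1}$, and of $P_\la+P_{\la^*}$ for $\SO_{2n}$. Therefore every Laurent polynomial invariant under signed permutations has the form $\cS g$, and
\begin{equation}\label{eq:intertwine}
\cM_m\cS g=\cS\cM^A_mg.
\end{equation}

\subsection{Hecke algebra and Satake isomorphism}

The Iwasawa decomposition identifies $B/(B\cap K)$ with $G/K$, and each coset has $db$-measure one. So the integral in \eqref{eq:mu} is a sum over $G/K$, and $\hat f$ is a Laurent series with nonnegative coefficients. Macdonald's formula for the Satake isomorphism \cite{Mac71,HKP} reads
\begin{equation}\label{eq:satake}
\sum_{gK\subset K\varpi^\la K}q^{-\langle\Cor(g),\rho\rangle}x^{\Cor(g)}=q^{\langle\la,\rho\rangle}P_\la(x).
\end{equation}
Its probabilistic form is the corners theorem \cite[Theorem 1.7]{Shen}. In particular $P_\la$ has nonnegative coefficients.

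The next lemma is the unramified computation of the standard $L$-factor, due to Tamagawa for $\GL_n$ and familiar from the doubling method \cite{GPSR} for the other groups. We include a proof.

\begin{lemma}\label{lem:falpha}
Let $\phi_\alpha(z)=(1-\alpha z)^{-1}(1-\alpha/z)^{-\chi}$. Then $\hat f_\alpha(x)$ is a positive multiple of $\prod_i\phi_\alpha(x_i)$.
\end{lemma}

\begin{proof}
For $\GL_n$, the Hermite normal form shows that there are $q^{\sum_i(n-i)\nu_i}$ integral cosets with corners $\nu\in\Z_{\ge0}^n$. As $\rho_1+\rho_i=n-i$, together they contribute $\prod_i(\alpha x_i)^{\nu_i}$.

Let $\chi=1$. By \eqref{eq:satake},
$$\hat f_\alpha=\sum_\la P_\la\prod_i(t^{i-1}\alpha)^{|\la_i|},$$
and the series converges uniformly on the torus. We compare this with \eqref{eq:coef} for $h=\prod_i\phi_\alpha(z_i)$. As a function of $z_1$, the integrand is $O(z_1^{-2})$ at infinity, and its only pole outside the unit circle is $1/\alpha$. We have
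$$\frac{\phi_\alpha(z)}{\cc(1/(\alpha z))\,\cc(z/\alpha)}=\phi_{t\alpha}(z).$$
So integration in $z_1$ gives $\alpha^{\la_1}$, times a positive constant independent of $\la$, times the same integral in $n-1$ variables with $t\alpha$ in place of $\alpha$. Now iterate. For $\SO_{2n}$ the last integral is even in $\la_n$.
\end{proof}

\subsection{Determinants and Pfaffians}

Write $\Delta(u)=\prod_{i<j}(u_i-u_j)$. We use the Cauchy determinant and a form of Schur's Pfaffian \cite[Proposition 2.3]{Ste}:
\begin{equation}\label{eq:cauchy}
\det\Big[\frac1{w_i-u_j}\Big]=\pm\frac{\Delta(u)\Delta(w)}{\prod_{i,j}(w_i-u_j)},\qquad
\Pf\Big[\frac{p_i-p_j}{1-p_ip_j}\Big]_{2r\times2r}=\prod_{i<j}\frac{p_i-p_j}{1-p_ip_j}.
\end{equation}

For a finite list $x$ put $H_x(z)=\prod_j\frac{1-tx_jz}{1-x_jz}$. Let $S_\la(x)$ be the Schur function under the specialization whose complete symmetric functions have generating series $H_x$. The determinantal formula for Schur measures \cite{Oko,BO} states that, for small $x,y$ and $m\ge0$,
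$$\frac{\sum_{\la_1\le m}S_\la(x)S_\la(y)}{\sum_\la S_\la(x)S_\la(y)}=\det(1-\mathcal K)_{\ell^2\{m,m+1,\ldots\}},\qquad
\mathcal K(i,j)=\oint\!\!\oint\frac{J(u)}{J(w)}\frac{u^jw^{-i-1}}{w-u}\,\dd u\,\dd w.$$
Here $J(z)=H_x(1/z)/H_y(z)$, and $\max|x_j|<|u|<|w|<1/\max|y_j|$. Expand the Fredholm determinant, sum the geometric series over the indices, and symmetrize in $u$. The right side becomes
\begin{equation}\label{eq:schur}
\sum_{r\ge0}\frac{(-1)^r}{(r!)^2}\oint\!\!\oint\det\Big[\frac1{w_i-u_j}\Big]^2\prod_{i=1}^r\frac{u_i^mJ(u_i)}{w_i^mJ(w_i)}\,\dd u\,\dd w.
\end{equation}
The same steps, applied to the double integral representation of the Airy kernel, give
\begin{equation}\label{eq:airy}
F_{\mathrm{GUE}}(\xi)=\sum_{r\ge0}\frac{(-1)^r}{(r!)^2}\int\!\!\int\det\Big[\frac1{V_i-U_j}\Big]^2\prod_{i=1}^r\frac{e^{V_i^3/3-\xi V_i}}{e^{U_i^3/3-\xi U_i}}\,\dd U\,\dd V.
\end{equation}
The contours are $U_i\in\{-|y|+\ii y\}$ and $V_i\in\{\max(1,|y|)+\ii y\}$, with $y\in\R$ increasing.

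\section{Proof of non-asymptotic results}\label{sec:nonasymptotic}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Put $\psi(g)=q^{-\langle\Cor(g),\rho\rangle}x^{\Cor(g)}$. This function is right $K$-invariant, and $\psi(bg)=\psi(b)\psi(g)$ for $b\in B$. An element $A$ with law $\mu_{f,x}$ satisfies $\PP(AK=gK)=f(g)\psi(g)/\hat f(x)$. Suppose that $A,A'\in B$ are independent and have this property for $f,f'$. Then
$$\PP(AA'K=gK)=\sum_{b\in B/(B\cap K)}\frac{f(b)\psi(b)\,f'(b^{-1}g)\psi(b^{-1}g)}{\hat f(x)\hat f'(x)}=\frac{(f*f')(g)\,\psi(g)}{\hat f(x)\hat f'(x)}.$$
The same rearrangement of nonnegative terms, with $x$ formal, shows that $\widehat{f*f'}=\hat f\hat f'$. Use induction on $k$, sum over $gK\subset K\varpi^\la K$, and apply \eqref{eq:satake}.
\end{proof}

To prove Theorem \ref{thm:formula}, we write $\cM_m$ as an integral operator. For lists $u,w$ of the same length $r$, put
$$\Omega(u,w)=\frac{(-1)^{r(r+1)/2}}{r!}\,\frac{\Delta(w)^2\prod_{i,j}(u_i-tu_j)}{\prod_{i,j}(w_i-u_j)(w_i-tu_j)}\prod_i\Big(\frac{u_i}{w_i}\Big)^m.$$

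\begin{prop}\label{prop:A}
Let $g$ be a symmetric polynomial in $n$ variables, let $m\ge0$, and let $x_1,\ldots,x_n$ be distinct and nonzero. Then
\begin{equation}\label{eq:opA}
\cM^A_mg(x)=\sum_{I\subset\{1,\ldots,n\}}\oint\Omega(x_I,w)\,\frac{\cc(x_I/x_{I^c})}{\cc(w/x_{I^c})}\,g(w,x_{I^c})\,\dd w,
\end{equation}
where the $|I|$ variables $w_i$ run over a circle about $0$ enclosing all the $x_j$.
\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{eq:match}
\frac{\sum_\la\Theta_m(\la)P^A_\la(x)Q^A_\la(y)}{\prod_jH_y(x_j)}=\frac{\sum_{\la_1\le m}S_\la(x)S_\la(y)}{\sum_\la S_\la(x)S_\la(y)}.
\end{equation}
Here $Q^A_\la$ is the dual basis, so that $\sum_\la P^A_\la(x)Q^A_\la(y)=\prod_jH_y(x_j)$.

Consider Macdonald's polynomials $P_\la(\,\cdot\,;t,0)$ in $L\ge m$ variables. By \cite[Chapter VI, \S\S3--4]{Mac95}, they are eigenfunctions, with eigenvalues $t^{\la_{m+1}+\cdots+\la_L}$, of the operator
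$$\sum_{|I|=L-m}\ \prod_{i\in I,\,j\notin I}\frac{x_j}{x_j-x_i}\ T_I,$$
where $T_I$ multiplies the variables $x_i$, $i\in I$, by $t$. Their Cauchy kernel is $\prod_{i,j}(x_iy_j;t)_\infty^{-1}$. The shift $T_I$ multiplies this kernel by $\prod_{i\in I}\prod_j(1-x_iy_j)$, which does not involve $t$. Comparing with $t=0$ gives
$$\frac{\sum_\la t^{\la_{m+1}+\la_{m+2}+\cdots}P_\la(x;t,0)Q_\la(y;t,0)}{\sum_\la P_\la(x;t,0)Q_\la(y;t,0)}=\frac{\sum_{\la_{m+1}=0}s_\la(x)s_\la(y)}{\sum_\la s_\la(x)s_\la(y)}.$$
As $L$ is arbitrary, this is an identity of symmetric functions. Apply the automorphism $p_j\mapsto(-1)^{j-1}(1-t^j)p_j$ of the power sums in both sets of variables. By \cite[Chapter VI, (5.1)]{Mac95}, it sends $P_\la(\,\cdot\,;t,0)$, $Q_\la(\,\cdot\,;t,0)$, $s_\la$ to $Q^A_{\la'}$, $P^A_{\la'}$, $S_{\la'}$. Since $\sum_{i>m}\la'_i=\sum_i(\la_i-m)_+$, we obtain \eqref{eq:match}.

Next we evaluate the $u$-integrals in \eqref{eq:schur}. The poles are simple and lie at the $x_j$, and the factor $\Delta(u)^2$ forces distinct choices. A set $I$ of size $r$ therefore arises $r!$ times. At $u=x_I$, the residue of $\Delta(u)^2\prod_iH_x(1/u_i)$ is
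$$(-1)^{r(r-1)/2}\,\cc(x_I/x_{I^c})\prod_{i,j\in I}(x_i-tx_j).$$
Also $\prod_iH_x(1/w_i)=\cc(w/x_I)\,\cc(w/x_{I^c})$. With \eqref{eq:cauchy}, this turns \eqref{eq:match} into \eqref{eq:opA} for $g(x)=\prod_jH_y(x_j)$. Extracting the coefficient of $Q^A_\la(y)$ gives the claim for $g=P^A_\la$ and small $x$. Both sides are rational in $x$, so it holds in general.
\end{proof}

\begin{prop}\label{prop:BCD}
Let $\chi=1$ and $m\ge0$. Let $h$ be a Laurent polynomial invariant under signed permutations, and suppose that the $2n$ numbers $x_j^{\pm1}$ are distinct. Then
\begin{equation}\label{eq:opBCD}
\cM_mh(x)=\sum_{I\subset\{1,\ldots,n\}}\ \sum_{\epsilon\in\{\pm1\}^I}\oint\Omega(u,w)\,\frac{\Phi(u)\,\cc(uy)\,\cc(u/y)}{\Phi(w)\,\cc(wy)\,\cc(w/y)}\,h(w,y)\,\dd w,
\end{equation}
where $u=x_I^\epsilon$ and $y=x_{I^c}$. The $w_i$ run over any circle $|w|=R$ enclosing all the $x_j^{\pm1}$.
\end{prop}

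\begin{proof}
The integrand is holomorphic when all $|w_i|>\max_j|x_j|^{\pm1}$, so we may take $R$ large. Write $h=\cS g$ with $g$ a symmetric polynomial, and insert \eqref{eq:opA} into \eqref{eq:intertwine}. For every choice $\epsilon'$ of signs on $I^c$,
$$\Phi(u,y^{\epsilon'})\,\cc(u/y^{\epsilon'})=\Phi(u)\,\Phi(y^{\epsilon'})\,\cc(uy)\,\cc(u/y).$$
Hence
\begin{equation}\label{eq:half}
\cM_mh(x)=\sum_{I,\epsilon}\Phi(u)\,\cc(uy)\,\cc(u/y)\oint\Omega(u,w)\sum_{\epsilon'}\frac{\Phi(y^{\epsilon'})\,g(w,y^{\epsilon'})}{\cc(w/y^{\epsilon'})}\,\dd w.
\end{equation}
On the other hand, the definition of $\cS$ gives
$$\frac{h(w,y)}{\Phi(w)\,\cc(wy)\,\cc(w/y)}=\sum_{\epsilon',\epsilon''}\frac{\Phi(w^{\epsilon''})\,\cc(w^{\epsilon''}y^{\epsilon'})\,\Phi(y^{\epsilon'})\,g(w^{\epsilon''},y^{\epsilon'})}{\Phi(w)\,\cc(wy)\,\cc(w/y)}.$$
The terms in which all $\epsilon''_i=1$ form the inner sum in \eqref{eq:half}.

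Consider a term with some $\epsilon''_i=-1$. On $\{|w_j|\ge R\text{ for all }j\}$, its only singularities are simple poles on the diagonals $w_j=w_{j'}$. These are cancelled by the factor $\Delta(w)^2$ in $\Omega$. The term stays bounded as $w_i\to\infty$, because $\cc$ has finite nonzero limits at $0$ and $\infty$, and because $g$ contains no negative powers. Finally $\Omega=O(w_i^{-2})$. So the integral in $w_i$ of this term against $\Omega$ vanishes, and \eqref{eq:opBCD} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Write $h=\prod_i\phi(x_i)=\sum_\la a_\la P_\la$, after rescaling the $a_\la\ge0$ of Theorem \ref{thm:law}. For $\GL_n$ only partitions occur, since $h$ is a power series. For $\SO_{2n}$ we have $a_\la=a_{\la^*}$ by \eqref{eq:coef}. By Theorem \ref{thm:law} and \eqref{eq:Theta}, the left side of \eqref{eq:formula} is
$$\E\,\Theta_m(\SN(A_1\cdots A_k))=\frac{\cM_mh(1)}{h(1)},\qquad \cM_mh:=\sum_\la\Theta_m(\la)a_\la P_\la.$$
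All coefficients are nonnegative. So the series for $h$ and $\cM_mh$ converge locally uniformly on $\{\alpha<|x_i|<1/\alpha\}$. Apply Proposition \ref{prop:A} or \ref{prop:BCD} to the partial sums over $\la_1\le L$ and let $L\to\infty$. We conclude that \eqref{eq:opA} or \eqref{eq:opBCD} holds for $h$, for generic $x$ near $1$ and $1<R<1/\alpha$.

Let $\cF_x(z)=\phi(z)^{-1}\prod_j\cc(z/x_j)\cc(zx_j)^\chi$. We claim that $\cM_mh(x)/h(x)$ equals the right side of \eqref{eq:formula} with $\cF_x$ in place of $\cF$. For $\GL_n$ this is the residue computation in the proof of Proposition \ref{prop:A}. For $\chi=1$ we write out
\begin{equation}\label{eq:Rexplicit}
\cR(u,w)=\prod_{i,j}\frac{u_iw_j-t}{u_iw_j-1}\prod_{i<j}\frac{(u_iu_j-1)(w_iw_j-1)}{(u_iu_j-t)(w_iw_j-t)}\prod_ie(u_i,w_i),
\end{equation}
where $e(u,w)=\cc_0(u)/(\cc(u^2)\cc_0(w))$. For $\Sp_{2n}$, $\SO_{2n+1}$, $\SO_{2n}$ respectively, $e(u,w)$ equals
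\begin{equation}\label{eq:e}
\frac{(u-t)(u+1)}{u^2-t}\cdot\frac{w-1}{w-t},\qquad\frac{w^2-1}{w^2-t},\qquad\frac{u^2-1}{u^2-t}.
\end{equation}
So $\cR$ is holomorphic for $u_i$ near $1$, and the $u$-integrals pick up only the simple poles $x_j^{\pm1}$. The factors $u_i-u_{i'}$ and $u_iu_{i'}-1$ prevent two variables from using the same index $j$. The residues are thus taken at $u=x_I^\epsilon$, in $r!$ orders.

At such a point, with $y=x_{I^c}$, the residue differs from the type $A$ residue for the list $(u,y)$ by the factor
$$\frac{\cc(uu)\,\cc(uy)}{\cc(wu)\,\cc(wy)}\,\cR(u,w)=\frac{\Phi(u)\,\cc(uy)}{\Phi(w)\,\cc(wy)}.$$
This is exactly the factor by which the integrand of \eqref{eq:opBCD} differs from that of \eqref{eq:opA}. The claim follows. Letting $x\to1$ gives \eqref{eq:formula}.
\end{proof}

\section{Proof of asymptotic results}\label{sec:asymptotic}

Assume (H), and put $b_a(z)=\frac{1-az}{z-a}$. Then
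$$|b_a(z)|\le1\quad(|z|\ge1),\qquad 1-b_a(z)^2=\frac{(1-a^2)(z^2-1)}{(z-a)^2}.$$
From $\log\frac{z-t}{z-1}=\int_t^1\frac{da}{z-a}$ we obtain, by differentiation,
\begin{align}
D(z)&=n'\int_t^1\frac{z\,da}{(z-a)^2}+\int\frac{z\,(1-\chi b_a(z)^2)}{(1-az)^2}\,\eta(da),\label{eq:Dint}\\
(z\partial_z)^2D&=D+6z^2E,\qquad E(z)=n'\int_t^1\frac{a\,da}{(z-a)^4}+\int\frac{a\,(1-\chi b_a(z)^4)}{(1-az)^4}\,\eta(da).\label{eq:Eint}
\end{align}
Both $D$ and $E$ are positive on $(1,1/\alpha)$. So $D$ is strictly convex in $\log z$, a critical point $z_0$ is unique, and
\begin{equation}\label{eq:sigmaE}
2\sigma^3=M+6z_0^2E(z_0).
\end{equation}

Until the end of the proof of Theorem \ref{thm:general} we work under its hypotheses, far enough along the sequence. The letters $c,C$ denote positive constants depending only on $q$ and on the bound for $z_0$. Put
$$S(z)=M\log z+\log\cF(z),\qquad \delta=\min(z_0-1,\,1-\alpha z_0),$$
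$$\ell(z)=|\log(z/z_0)|,\qquad \Psi(y)=\frac{\sigma^3y^3}{(1+y/\delta)^2}.$$
The function $\Psi$ is increasing, and $\Psi(Ly)\le L^3\Psi(y)$ for $L\ge1$.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item $M\ge cn$ and $\sigma\delta\to\infty$.
\item $\sigma^3\delta^2\le CM$. In particular $\Psi(y)\le CMy$ and $M/\sigma\to\infty$.
\item $S(z_0e^{Z/\sigma})-S(z_0)\to-Z^3/3$, uniformly for $Z$ in compact sets.
\end{enumerate}
\end{lemma}

\begin{proof}
The first integral in \eqref{eq:Dint} gives $M\ge cn$. The first integral in \eqref{eq:Eint}, with \eqref{eq:sigmaE}, gives $\sigma^3\ge cn/(z_0-1)^3$. Together with \eqref{eq:lindeberg}, this proves (1).

Consider the disc $|z-z_0|\le\delta/2$. On it, each of $z$, $z\pm1$, $z-a$ $(0\le a\le1)$ and $1-az$ $(0\le a\le\alpha)$ has modulus within a factor $2$ of its value at $z_0$. Moreover
$$|1-b_a(z)^4|\le2|1-b_a(z)^2|\le C(1-b_a(z_0)^2)\le C(1-b_a(z_0)^4).$$
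Hence $|D|\le CM$ and $|E|\le CE(z_0)$ on the disc. Cauchy's estimate for $D''(z_0)$ gives (2).

Since $zS'=M-D$, the first two derivatives of $S$ vanish at $z_0$. The function $(z\partial_z)^3S=-D-6z^2E$ equals $-2\sigma^3$ at $z_0$ and is $O(\sigma^3)$ on the disc. So the error in (3) is $O(|Z|^4/(\sigma\delta))$.
\end{proof}

One explicit curve serves as a descent contour for all values of the parameters:
$$\cC=\{z_0e^{s+\ii\theta}:\ \cosh s\,\cos\theta=1,\ |\theta|<\pi/2\}.$$
It meets the real axis only at $z_0$, where its four branches leave at angles $\pm\pi/4$ and $\pm3\pi/4$. Along each branch $|d\theta/ds|\le1$, so $|s|\le\ell(z)\le\sqrt2|s|$.

\begin{lemma}\label{lem:curve}
Let $z=z_0e^{s+\ii\theta}\in\cC$, and assume $|z|\ge1$ if $\chi=1$. Then
$$\sgn(s)\big(\Re S(z)-S(z_0)\big)\ge c\,\Psi(\ell(z)).$$
\end{lemma}

\begin{proof}
Put $\tau=\tanh s$. We claim that
\begin{align*}
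\Re\frac1{z-a}-\frac1{z_0-a}&=\frac{\tau}{(z_0-a)^2}\Big(\frac{a|z-z_0|^2}{|z-a|^2}-z_0\Big),\\
\Re\frac z{1-az}-\frac{z_0}{1-az_0}&=\frac{\tau}{(1-az_0)^2}\Big(z_0-\frac{a|z-z_0|^2}{|1-az|^2}\Big).
\end{align*}
For the first identity, rescale so that $z_0=1$ and put $\zeta=z-1$. On $\cC$ we have $\Re\zeta=\tau$ and $(1-\tau)|\zeta|^2=2\tau^2$. Multiply both sides by $-(1-a)|z-a|^2$. The left side becomes $|\zeta|^2+(1-a)\tau$ and the right side becomes $\tau|\zeta|^2+2\tau^2+(1-a)\tau$, and these agree. The second identity is the first one with $(z,z_0,\tau)$ replaced by $(1/z,1/z_0,-\tau)$.

Integrating in $a$ and using $D(z_0)=M$, we find
\begin{equation}\label{eq:exact}
\Re S(z)-S(z_0)=M(s-\tau)+\tau|z-z_0|^2E^*(z),
\end{equation}
where
$$E^*(z)=n'\int_t^1\frac{a\,da}{(z_0-a)^2|z-a|^2}+\int\frac{a\,\big(1-\chi b_a(z_0)^2|b_a(z)|^2\big)}{(1-az_0)^2|1-az|^2}\,\eta(da).$$
For $|z|\ge1$ we have $1-b_a(z_0)^2|b_a(z)|^2\ge\frac12(1-b_a(z_0)^4)$. Also $|z-a|$ and $|1-az|$ exceed their values at $z_0$ by a factor of at most $1+|z-z_0|/\delta$. Therefore
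$$E^*(z)\ge\frac{E(z_0)}{2(1+|z-z_0|/\delta)^2}.$$
In particular both terms in \eqref{eq:exact} have the sign of $s$. For $|s|\le1$ we have $|s-\tau|\ge c|s|^3$ and $|\tau|\asymp|z-z_0|\asymp|s|$, so the lemma follows from \eqref{eq:sigmaE}. For $|s|\ge1$ we have $M|s-\tau|\ge cM|s|$, and we use Lemma \ref{lem:local}(2).
\end{proof}

Set $R=z_0e^{1/\sigma}$, which is less than $1/\alpha$ because $\sigma\delta\to\infty$. Let $\Gout$ be the unbounded contour, oriented upwards, made of $\cC\cap\{|w|\ge R\}$ and the short arc of $|w|=R$ joining its two pieces. By Lemmas \ref{lem:local}(3) and \ref{lem:curve},
\begin{equation}\label{eq:out}
\Re S(w)-S(z_0)\ge c\,\Psi(\ell(w))-C,\qquad w\in\Gout.
\end{equation}
The inner contour needs more care, because it must avoid the poles of $\cR$.

\begin{lemma}\label{lem:inner}
There is a simple closed contour $\Gin$ around $1$, lying in $\{\Re u>0,\ |u|\le z_0\}$, with the following properties.
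\begin{enumerate}
\item In $|u|>1$ it coincides with $\cC\cap\{1<|u|\le z_0\}$.
\item If $\chi=1$, it lies in $|u|\ge\max(1/z_0,\varrho)$, for a constant $\varrho>\sqrt t$.
\item $\Re S(u)-S(z_0)\le-c\,\Psi(\ell(u))$ on $\Gin$.
\item The part of $\Gin$ where $\ell\le y$ has length at most $Cy$ for the metric $|du/u|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two facts. First, $|\cc(u)|=\sqrt t$ on the circle $|u|=\sqrt t$. Second, $|\phi|$ is a nonincreasing function of $|\arg u|$ on any circle about $0$ inside the domain of its Laurent series. The second fact holds because the real M\"obius map $z\mapsto z/(1-az)$ sends a circle about $0$ of radius less than $1/a$ to a circle, preserving the order of its two real points.

If $\chi=0$, follow $\cC$ inwards from $z_0$ to the circle $|u|=\sqrt t$, and close the contour by the arc through $\sqrt t$. By the two facts, $\Re S$ is largest on this arc at its endpoints. Since $\ell\asymp1$ on the arc, Lemma \ref{lem:curve} gives (3).

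If $\chi=1$, follow $\cC$ inwards to the unit circle, and return along the mirror image $u=1/\bar z$, where $z\in\cC$ and $1\le|z|\le z_0$. There $|\phi(u)|=|\phi(z)|$ and $|\cc(u)|=|\cc(z)b_t(z)|\le|\cc(z)|$. Hence
\begin{equation}\label{eq:mirror}
\Re S(u)-S(z_0)\le-c\,\Psi(|s|)-2M\log|z|.
\end{equation}
One of $|s|$ and $\log|z|$ is at least $\frac12\log z_0$, while $\ell(u)\le3\log z_0$. So (3) follows from Lemma \ref{lem:local}(2).

If $1/z_0<\varrho$, we replace the part of the mirror image inside $|u|<\varrho$ by the arc of $|u|=\varrho$ through $\varrho$. At the ends of this arc, \eqref{eq:mirror} gives $\Re S-S(z_0)\le-2M\log(1/\varrho)$. By the two facts, $\Re S$ exceeds its end value by at most $Cn(\varrho-\sqrt t)$ along the arc, for $\varrho$ near $\sqrt t$. As $M\ge cn$, we can fix $\varrho>\sqrt t$ so that this excess is at most $M\log(1/\varrho)$. Since $\ell\le C$ on the arc, (3) holds there too.

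Properties (1) and (2) are clear from the construction. For (4), use $|d\theta/ds|\le1$ on $\cC$. The added pieces have length at most a constant times the minimum of $\ell$ on them.
\end{proof}

The next lemma controls the cross terms.

\begin{lemma}\label{lem:pfaffian}
If $u_1,\ldots,u_r\in\Gin$ and $|w_1|,\ldots,|w_r|\ge R$, then
$$\Big|\det\Big[\frac1{w_i-u_j}\Big]^2\cR(u,w)\Big|\le(C\sigma^2r)^r.$$
\end{lemma}

\begin{proof}
We have $|w_i-u_j|\ge R-z_0\ge1/\sigma$. So for $\chi=0$ this is Hadamard's inequality.

Let $\chi=1$. The Cauchy determinant in the variables $w_i+1/w_i$ and $u_j+1/u_j$ gives
$$\det\Big[\frac1{(w_i-u_j)(w_iu_j-1)}\Big]=\pm\frac{\Delta(u)\Delta(w)\prod_{i<j}(u_iu_j-1)(w_iw_j-1)}{\prod_{i,j}(w_i-u_j)(w_iu_j-1)}.$$
Schur's Pfaffian at $p=(u_1/\sqrt t,\ldots,u_r/\sqrt t,\ \sqrt t/w_1,\ldots,\sqrt t/w_r)$ gives
$$\Pf\Big[\frac{p_i-p_j}{1-p_ip_j}\Big]=\pm t^{-r/2}\,\frac{\Delta(u)\Delta(w)\prod_{i,j}(u_iw_j-t)}{\prod_{i<j}(u_iu_j-t)(w_iw_j-t)\prod_{i,j}(w_i-u_j)}.$$
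Multiply these and compare with \eqref{eq:Rexplicit}. Since $e(u,w)$ is a function of $u$ times a function of $w$, it can be absorbed into the determinant, and
\begin{equation}\label{eq:detpf}
\det\Big[\frac1{w_i-u_j}\Big]^2\cR(u,w)=\pm t^{r/2}\det\Big[\frac{e(u_j,w_i)}{(w_i-u_j)(w_iu_j-1)}\Big]\,\Pf\Big[\frac{p_i-p_j}{1-p_ip_j}\Big].
\end{equation}

We check that all entries on the right are $O(\sigma)$. By \eqref{eq:e} and $|u|\ge\varrho$, we have $|e(u,w)|\le C(|u-1|+|w-1|)$. Since $\Re u>0$, also $|u-1|\le|u^2-1|\le z_0|u-1/u|$. The triangle inequality now gives
$$|e(u,w)|\le C\big(|w-u|+|w-1/u|\big).$$
Both distances are at least $1/\sigma$, by Lemma \ref{lem:inner}(2). This bounds the entries of the determinant. Up to constant factors, the entries of the Pfaffian are
$$\frac{u_i-u_j}{u_iu_j-t},\qquad\frac{w_i-w_j}{w_iw_j-t},\qquad\frac{u_iw_j-t}{w_j-u_i}=u_i+\frac{u_i^2-t}{w_j-u_i}.$$
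The first two are bounded and the third is $O(\sigma)$. By Hadamard's inequality and $\Pf^2=\det$, the determinant and the Pfaffian in \eqref{eq:detpf} each have modulus at most $(C\sigma\sqrt r)^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix $\xi$ and let $m=\lfloor M+\xi\sigma\rfloor$. By Lemma \ref{lem:local}, eventually $m\ge2$. Constants may now depend on $\xi$. We start from \eqref{eq:formula} with our value of $R$.

We first move the contours. In the $u$ variables, the integrand is holomorphic away from $u_i=1$ on $|u_i|<R$ if $\chi=0$, and on $\max(\sqrt t,1/R)<|u_i|<R$ if $\chi=1$. So the $u_i$ may be moved to $\Gin$. In the $w$ variables, the integrand is then holomorphic on $\{|w_i|>z_0\}\setminus[1/\alpha,\infty)$. The contour $\Gout$ lies in $\Re w\le2z_0$. For large $w$ in that half-plane and $0\le a\le\alpha$,
$$\Re\frac w{1-aw}=\frac{\Re w-a|w|^2}{|1-aw|^2}\le C,$$
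so $1/\cF(w)$ is bounded there. By Lemma \ref{lem:pfaffian} and $m\ge2$, the arcs at infinity contribute nothing, and the $w_i$ may be moved to $\Gout$.

Next we dominate the terms. Put $\mathcal G(z)=z^m\cF(z)/(z_0^m\cF(z_0))$. We have $|m-M|\le C\sigma$ and
$$\Psi(y)\ge\tfrac14\,\sigma y\,\min(\sigma y,\sigma\delta)^2.$$
Since $\sigma\delta\to\infty$, Lemma \ref{lem:inner}(3) and \eqref{eq:out} show that eventually
$$|\mathcal G(u)|\le Ce^{-2\sigma\ell(u)}\quad(u\in\Gin),\qquad|\mathcal G(w)|^{-1}\le Ce^{-2\sigma\ell(w)}\quad(w\in\Gout).$$
The length bound of Lemma \ref{lem:inner}(4) also holds for $\Gout$, and $|z|\le z_0e^{\ell(z)}$. Hence for every $\Lambda\ge0$,
\begin{equation}\label{eq:tails}
\sigma\int_{\Gin\cap\{\sigma\ell\ge\Lambda\}}|\mathcal G(u)|\,|du|+\sigma\int_{\Gout\cap\{\sigma\ell\ge\Lambda\}}\frac{|dw|}{|\mathcal G(w)|}\le Ce^{-\Lambda/2}.
\end{equation}
Take $\Lambda=0$ and apply Lemma \ref{lem:pfaffian}. The $r$th term of \eqref{eq:formula} is then at most $C^rr^r/(r!)^2$ in modulus, which is summable. It is therefore enough to find the limit of each term.

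Fix $r$. By \eqref{eq:tails} we may restrict all variables to $\sigma\ell\le\Lambda$, with an error that tends to $0$ uniformly as $\Lambda\to\infty$. Substitute $u_i=z_0e^{U_i/\sigma}$ and $w_i=z_0e^{V_i/\sigma}$. Since $\sigma\log z_0\to\infty$, only the part of $\Gin$ on $\cC$ remains. Parametrized by their imaginary parts, the rescaled contours and their tangents converge to those in \eqref{eq:airy}. Lemma \ref{lem:local}(3) gives $\mathcal G(z_0e^{Z/\sigma})\to e^{\xi Z-Z^3/3}$, and
$$\det\Big[\frac1{w_i-u_j}\Big]^2\dd u\,\dd w\longrightarrow\det\Big[\frac1{V_i-U_j}\Big]^2\dd U\,\dd V.$$
Finally, by \eqref{eq:PhiR}, $\cR=1$ when all its arguments equal $z_0$. Moving the arguments by $O(1/\sigma)$ changes each factor by a relative amount $O(1/(\sigma\delta))$, so $\cR\to1$. The $r$th term of \eqref{eq:formula} thus converges to the $r$th term of \eqref{eq:airy}.

We have proved that $\E\,\Theta_m(\SN(A_1\cdots A_k))\to F_{\mathrm{GUE}}(\xi)$ for every $\xi$. Apply \eqref{eq:sandwich} with $j=\lceil\sqrt\sigma\,\rceil$ and use the continuity of $F_{\mathrm{GUE}}$. This gives the Tracy--Widom limit. The law of large numbers follows because $M/\sigma\to\infty$.
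\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
By Lemma \ref{lem:falpha}, hypothesis (H) holds with $\phi=\phi_\alpha^k$. The measure $\eta$ is $k$ times Lebesgue measure on $[0,\alpha]$, and \eqref{eq:FD} becomes \eqref{eq:Diid}. The function $D$ tends to infinity at both ends of $(1,1/\alpha)$, so $z_0$ exists and is bounded. In what follows, constants depend on $q$ and $\alpha$.

The equation $D'(z_0)=0$ gives
$$\frac n{(z_0-1)^2}\asymp\frac k{(1-\alpha z_0)^2}.$$
If $n\le k$, it follows that $z_0-1\asymp\sqrt{n/k}$ and $1-\alpha z_0\asymp1$. If $k\le n$, it follows that $1-\alpha z_0\asymp\sqrt{k/n}$ and $z_0-1\asymp1$. In both cases $\delta\asymp\sqrt{\min(n,k)/\max(n,k)}$.

Differentiating \eqref{eq:Diid} twice gives $\sigma^3\le C\min(n,k)/\delta^3$. The matching lower bound comes from \eqref{eq:sigmaE} and \eqref{eq:Eint}. When $n\le k$ we use the first integral in $E(z_0)$. When $k\le n$ we use the second, noting that $b_a(z_0)\le1/z_0$ is then bounded away from $1$. Hence $\sigma\delta\asymp\min(n,k)^{1/3}$. This gives the stated order of $\sigma$ and verifies \eqref{eq:lindeberg}, so Theorem \ref{thm:general} applies.
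\end{proof}

We close with three questions that our argument does not settle.

\begin{enumerate}
\item The observable $\Theta_m$ detects only $\la_1$ in the limit. For the symplectic and orthogonal groups, do $\la_1,\la_2,\ldots$ converge jointly to the Airy point process?
\item Theorem \ref{thm:law} applies along the family $x^\nu=q^{\vartheta\langle\nu,\rho\rangle}$, $0\le\vartheta\le1$, which joins our laws to the bi-invariant ones. In growing rank, at what scale of $\vartheta$ does the Tracy--Widom limit disappear?
\item Our proof depends on the exact structure in (H). Does the Tracy--Widom limit persist, for $k\asymp n$, for triangular matrices whose i.i.d.\ entries are not Haar distributed?
\end{enumerate}

\end{document}
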